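\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\mult}{\mathrm{mult}}

\begin{document}

\title{The complexity of approximate Nash equilibrium\\
in asymmetric congestion games with bounded jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric congestion games whose delays all have the same sign and $\alpha$-bounded jump, an approximate pure Nash equilibrium can be found in polynomial time. We show that without symmetry the problem is hard for every constant approximation factor. For all rational constants $\alpha>1$ and $\rho\ge1$, finding a state where no player can improve by a factor greater than $\rho$ is $\PLS$-complete in games with $\alpha$-bounded jump, both when all delays are positive and when all are negative. This holds even if every player has two strategies and all delay functions have the form $w\alpha^t$, respectively $-w\alpha^{-t}$.
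\end{abstract}

\section{Introduction}

In a congestion game, a model due to Rosenthal~\cite{R73}, every player selects a set of resources and pays the sum of their delays. The delay of a resource is a non-decreasing function of the number of its users. Negative delays model rewards which shrink when they are shared. Whatever the signs, selfish improvements decrease a common potential, so a pure Nash equilibrium exists. Searching for one is a problem in the local search class $\PLS$~\cite{JPY88}, and Fabrikant, Papadimitriou and Talwar~\cite{FPT04} proved it complete for this class.

This has drawn attention to approximate equilibria, where no player can improve by more than a given factor. Chien and Sinclair~\cite{CS07} showed that they are reached quickly under three hypotheses: the game is symmetric, the delays are positive, and they have $\alpha$-bounded jump, meaning that one more user changes a delay by a factor of at most $\alpha$. Two of these hypotheses are known to be indispensable. Without the bound on the jump, the problem is $\PLS$-complete by the work of Skopalik and V\"ocking~\cite{SV08}. As for the sign, Magniez, de~Rougemont, Santha and Zeitoun~\cite{MRSZ11} proved that the problem stays easy when all delays are negative, and becomes $\PLS$-complete when both signs occur.

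Is symmetry needed as well? The evidence points both ways. In asymmetric games with bounded jump, all improvement sequences from a badly chosen state can be exponentially long~\cite{SV08}, but this does not exclude other algorithms. Indeed Caragiannis, Fanelli, Gravin and Skopalik~\cite{CFGS11} obtain a constant factor without symmetry for the best known delays with bounded jump, the polynomials of constant degree with non-negative coefficients. One might therefore hope for a factor depending only on $\alpha$, at least when $\alpha$ is close to $1$ and a single player has almost no influence on anybody else.

In this paper we rule this out, for either sign, unless all of $\PLS$ can be solved in polynomial time. The problem is $\PLS$-complete for every constant jump bound $\alpha>1$ and every constant approximation factor, and the two constants are independent. For example, let each player change each delay by at most one percent. It is still $\PLS$-complete to find a state where nobody can do a million times better.

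\section{Preliminaries and results}
\subsection{Context}

\subsubsection{Congestion games}

We write $[n]=\{1,\dots,n\}$. A \emph{congestion game} has $n$ players, a finite set $E$ of \emph{edges}, a non-decreasing \emph{delay function} $d_e:[n]\to\mathbb{Z}$ for each edge, and an explicitly listed set of strategies $S_i\subseteq2^E$ for each player. In a \emph{state} $s=(s_1,\dots,s_n)$, player $i$ has cost $c_i(s)=\sum_{e\in s_i}d_e(f_e(s))$, where $f_e(s)$ is the number of users of $e$. We allow rational delays, since a common scaling makes them integers.

The game is \emph{symmetric} if all the $S_i$ are equal. It is \emph{positive} if all delays are non-negative, and \emph{negative} if all are negative. As in~\cite{CS07,MRSZ11}, it has \emph{$\alpha$-bounded jump} if, for all $e$ and $t$, we have $d_e(t+1)\le\alpha d_e(t)$ in the positive case and $d_e(t+1)\le d_e(t)/\alpha$ in the negative case.

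\subsubsection{Local search problems}

A local search problem is in $\PLS$ if polynomial time suffices to produce a feasible solution, to recognize and evaluate solutions, and to find a better neighbor when there is one. A $\PLS$-reduction maps instances to instances, and local optima back to local optima, in polynomial time. We reduce from the $\PLS$-complete problem FLIP~\cite{JPY88}. An instance is a Boolean circuit which maps a string $v$ to an $m$-bit integer $\val(v)$. The task is to find a string whose value cannot be increased by changing one bit. We write $\nxt(v)$ for the first string of largest value among those at Hamming distance one from $v$.

\subsubsection{Approximate Nash equilibrium}

Let $\rho\ge1$. A state $s$ is a \emph{$\rho$-equilibrium} if, whenever $s'$ results from a deviation of one player $i$,
$$c_i(s)\le\rho\,c_i(s')\quad\mbox{in a positive game},\qquad |c_i(s')|\le\rho\,|c_i(s)|\quad\mbox{in a negative game}.$$
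The $\eps$-approximate equilibria of~\cite{CS07,MRSZ11} correspond to $\rho=1/(1-\eps)$ and $\rho=1+\eps$ respectively. A deviation which violates the condition decreases Rosenthal's potential $\sum_e\sum_{t\le f_e(s)}d_e(t)$. Hence, for rational $\rho$, finding a $\rho$-equilibrium is in $\PLS$.

\subsection{Related results}

In the $\eps$-Nash dynamics, a player of largest gain moves, among those who violate the $\eps$-approximate equilibrium condition. The positive case of the following theorem is due to Chien and Sinclair, and the negative case to Magniez et al.

\begin{theorem}[\cite{CS07,MRSZ11}]\label{thm:symmetric}
In symmetric games with $\alpha$-bounded jump which are positive or negative, the $\eps$-Nash dynamics reaches an $\eps$-approximate equilibrium in a number of steps polynomial in the input length, $\alpha$ and $1/\eps$.
\end{theorem}

For polynomial delays, symmetry can be traded for a constant factor.

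\begin{theorem}[Caragiannis et al.~\cite{CFGS11}]\label{thm:poly}
If the delays are polynomials of constant degree $d\ge2$ with non-negative coefficients, a $d^{O(d)}$-equilibrium can be found in polynomial time. For $d=1$ the factor is $2+\eps$.
\end{theorem}

For general delays, no such factor is available.

\begin{theorem}[Skopalik and V\"ocking~\cite{SV08}]\label{thm:sv}
For every polynomial time computable $\rho>1$, finding a $\rho$-equilibrium of a positive game is $\PLS$-complete.
\end{theorem}

The result closest to ours is due to Scheder and Tantow~\cite{ST25}. They prove hardness for every factor with two strategies per player and exponential delays. However, one more user multiplies their delays by $(1+\rho)^{|E|}$, so the jump is exponential in the number of edges. We know of no earlier hardness result for all constant factors under a fixed bound on the jump.

\subsection{Our contributions}

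In {\bf Theorem~\ref{thm:positive}} we prove that, for all rational constants $\alpha>1$ and $\rho\ge1$, finding a $\rho$-equilibrium is $\PLS$-complete in games with two strategies per player and delays $w_e\alpha^t$. In {\bf Theorem~\ref{thm:negative}} we prove the same for delays $-w_e\alpha^{-t}$. So, unless $\PLS$ is tractable, symmetry cannot be removed from Theorem~\ref{thm:symmetric}, whatever algorithm and constant factor we allow, and Theorem~\ref{thm:poly} does not extend to exponentials of any fixed rational base above $1$. We do need $\alpha$ and $\rho$ to be constants, since the exponent in the running time of the reduction depends on them.

The difficulty is the following. Earlier reductions hold a player back by an edge which is cheap now and would be very expensive if he joined it. With bounded jump, such an edge is already expensive for its present users. When their alternatives are expensive too, they are content with either strategy and ignore all smaller incentives. We think of this as friction.

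In Section~\ref{sec:tools} we remove the friction. We show that exponential delays can simulate any smooth function of a constant number of variables, so that each variable feels its true partial derivative, up to a constant factor and an arbitrarily small error. From this we build a bank of switches which behave as if they had a large jump, except for a number of faulty ones that does not depend on the size of the bank. In Section~\ref{sec:hard} we give a reduction from FLIP which tolerates these faults.

Several ingredients are borrowed. Lemma~\ref{lem:selector} rests on the Parseval argument behind the discrepancy of Hadamard matrices (see~\cite{S85}). Azrieli and Shmaya~\cite{AS13} used discrepancy to build games with small influences and no pure approximate equilibrium. Encoding literals as strategies follows~\cite{FPT04,ST25}. Protecting the bits of the objective value by geometrically decreasing weights is standard~\cite{K89,SV08,ST25}, and computing with bundles of unreliable components goes back to von Neumann~\cite{vN56}.

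\section{Smooth functions from exponential delays}\label{sec:tools}

Fix rational $\alpha>1$ and $\rho\ge1$, and put $\delta=\alpha-1$ and $\tau=2\alpha^2\rho$. A constant is \emph{basic} if it depends only on $\alpha$ and $\rho$.

We use \emph{real} variables, with values in $[0,1]$, and \emph{Boolean} variables. A variable $x$ has two \emph{literals} $x$ and $\bar x$, the second with value $1-x$. An \emph{energy} is a finite formal sum of \emph{monomials}
$$w\prod_\ell(1+\delta\ell)^{r_\ell}\,\e^{\mu_\ell\ell},\qquad w>0,\quad r_\ell\in\{0,1,2,\dots\},\quad\mu_\ell\ge0,$$
where $r_y+r_{\bar y}\le1$ and $\mu_y=\mu_{\bar y}=0$ for every Boolean variable $y$. Note that $1+\delta\ell=\alpha^\ell$ for a Boolean literal. We regard the exponential of an affine function of real variables as a monomial, by rewriting each term $ax$ with $a<0$ as $a+|a|\bar x$. An energy is \emph{Boolean} if its variables are Boolean and its coefficients rational.

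The \emph{force against} a literal $\ell$ is the partial derivative $\partial_\ell F\ge0$, computed by treating all literals as independent. At a given assignment, a variable is \emph{$\rho$-stable} in $F$ if both of its literals satisfy
$$\ell>0\quad\Longrightarrow\quad\partial_\ell F\le\rho\,\partial_{\bar\ell}F .$$
An assignment is $\rho$-stable if all variables are. \emph{Stable} alone means $\tau$-stable. We will see that the $\rho$-stable assignments of a Boolean energy are the $\rho$-equilibria of a game with exponential delays.

Our first lemma eliminates real variables, even from long products. Let $\mathcal C$ be a fixed finite set of non-constant energies. A \emph{system} over $\mathcal C$ is a list of products $W_i\prod_tF_{i,t}$. Here $W_i$ is a positive integer, each factor is a member of $\mathcal C$ with its variables renamed one-to-one, and no Boolean variable occurs in two factors. Let $\mult(x)$ be the largest number of factors containing $x$ in any one product. The \emph{width} of the system is the maximum, over the products, of the sum of $\mult(x)$ over the variables of the product.

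\begin{lemma}\label{lem:boolean}
Fix $\mathcal C$ and $0<\gamma\le1/3$. Given a system of width $k$, one can compute a Boolean energy $\Phi$ in time polynomial in $2^k$ and the size of the system. Within the same time, every $\rho$-stable assignment of $\Phi$ can be turned into an assignment of the system which is stable in $\sum_{i,t}\pi_{i,t}F_{i,t}$, for some numbers $\pi_{i,t}$ satisfying, at this assignment,
$$W_i\prod_{t'\ne t}\big(\e^{-\gamma}F_{i,t'}\big)\le\pi_{i,t}\le W_i\prod_{t'\ne t}\big(\e^{\gamma}F_{i,t'}\big).$$
\end{lemma}

\begin{proof}
We have $\e^{\mu\ell}=\e^{-\mu/\delta}\sum_r(\mu/\delta)^r(1+\delta\ell)^r/r!$, and each force of an energy either vanishes identically or is bounded away from zero. By truncating these series and rounding, we approximate every member of $\mathcal C$ by an energy with rational coefficients and no exponential factor, so that values and forces change by a factor within $\e^{\pm\gamma/2}$. We build $\Phi$ from these approximations. Let $d$ bound their total degrees.

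Represent a real variable $x$ by $K\mult(x)$ new Boolean variables, its \emph{bits}, where $K$ is a large constant. The value of $x$ will be the average of its bits. A Boolean variable is its own single bit. In each product, give every factor $d$ \emph{positions} for each real variable it contains, and fill all the positions of $x$ with distinct bits of $x$, uniformly at random and independently for different variables. In each monomial of $F_{i,t}$, use different positions for the different occurrences of $x$ and $\bar x$, and substitute the corresponding literals of the bits. Call the result $\tilde F_{i,t}$, and set
$$\Phi=\sum_iW_i\,\E\Big[\prod_t\tilde F_{i,t}\Big].$$
This is a Boolean energy. To compute it, expand each product into $2^{O(k)}$ monomials. The expectation of a monomial is a uniform average over the choices, for each $x$, of two disjoint sets of bits of prescribed sizes. There are at most $3^{Kk}$ choices.

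Fix an assignment of the bits. However the other positions are filled, a position of $x$ receives a bit equal to $1$ with probability within $d/(K-d)$ of $x$. So for large $K$, the conditional expectation of a product of at most $d$ terms $1+\delta\ell$ at distinct positions is within a factor $\e^{\pm\gamma/2}$ of the corresponding product for the real values. For a literal $\ell$ of $x$, let $\partial^*_\ell$ denote the sum of the forces against the corresponding literals of the bits of $x$. Then, conditionally on the positions of the other factors, the expectations of $\tilde F_{i,t}$ and $\partial^*_\ell\tilde F_{i,t}$ are within a factor $\e^{\pm\gamma}$ of $F_{i,t}$ and $\partial_\ell F_{i,t}$. Hence the numbers $\pi_{i,t}=W_i\,\E[\prod_{t'\ne t}\tilde F_{i,t'}]$ satisfy the stated bounds. By the product rule, $\partial^*_\ell\Phi$ is within a factor $\e^{\pm\gamma}$ of $\sum_{i,t}\pi_{i,t}\partial_\ell F_{i,t}$.

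Finally, $\Phi$ is invariant under exchanging two bits of $x$. Once a monomial is differentiated with respect to a literal of one of them, the exchange affects at most one remaining factor $1+\delta\ell$. So the forces against corresponding literals of the two bits differ by a factor of at most $\alpha$. If $\ell>0$, the corresponding literal of some bit is true, and the $\rho$-stability of this bit gives $\partial^*_\ell\Phi\le\alpha^2\rho\,\partial^*_{\bar\ell}\Phi$. The lemma follows since $\e^{2\gamma}\le2$.
\end{proof}

The next lemma selects a few positive numbers from a long list. Its point is that the number selected does not depend on the length of the list. Smooth always means $C^\infty$.

\begin{lemma}\label{lem:selector}
There is a basic integer $B$ such that the following holds for every power of two $M>15B$. Let $u_1,\dots,u_M$ be literals of distinct real variables. There is an energy $G$ in these, in Boolean variables $y_1,\dots,y_M$ and in real variables $w_1,\dots,w_M$, and there are smooth functions $\omega_m(u,w)\ge0$, such that:
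\begin{enumerate}
\item[(a)] $\sum_m\omega_m\le1$, and $\omega_m=0$ whenever $u_m=0$.
\item[(b)] Let $G'$ be an energy without the $y_m$. Suppose that, at some assignment, all $y_m$ and $w_i$ are stable in $G+G'$, the forces of $G'$ against the literals of the $w_i$ are at most $1$, and $\sum_mu_m\ge0.3M$. Then $\sum_m\omega_m=1$, and at most $B$ of the $\omega_m$ are nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be a Hadamard matrix of order $M$. Let $n_i$ be the number of $m$ with $2y_m-1=H_{im}$, and put $\Delta_i=n_i-Mw_i$. Both $n_i$ and $M-n_i$ are sums of Boolean literals, so $\alpha^{\Delta_i}$ and $\alpha^{-\Delta_i}$ are monomials. For a large $\mu$, set
$$G=\sum_i\big(\alpha^{\Delta_i}+\alpha^{-\Delta_i}\big)+\sum_m\Big((1+\delta y_m)\e^{\mu(3/16-u_m)}+(1+\delta\bar y_m)\e^{\mu(u_m-3/16)}\Big).$$
Let $\hat y=H^{T}(2w-\mathbf 1)$. Take smooth $\chi_1,\chi_2:\mathbb R\to[0,1]$ such that $\chi_1=0$ on $(-\infty,-1/2]$, $\chi_1=1$ on $[1/2,\infty)$, $\chi_2(0)=0$, and $\chi_2=1$ on $[1/8,\infty)$. Define
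$$\hat u_m=\chi_1(\hat y_m)\chi_2(u_m),\qquad\omega_m=\hat u_m\prod_{m'<m}(1-\hat u_{m'}).$$
Then (a) is clear.

Assume the hypotheses of (b). If $\Delta_i>0$ then $\bar w_i>0$, and stability gives $M\alpha^{\Delta_i}\ln\alpha\le\tau(M\ln\alpha+1)$. The case $\Delta_i<0$ is symmetric. So $|\Delta_i|\le g$ for the basic constant $g=\log_\alpha(\tau+\tau/\ln\alpha)$. Since $2y-\mathbf 1-\hat y=\frac2MH^T\Delta$, we obtain
$$\|2y-\mathbf 1-\hat y\|^2=\frac4M\|\Delta\|^2\le4g^2 .$$
Thus $|2y_m-1-\hat y_m|\le1/2$ with at most $16g^2$ exceptions. Put $B=\lceil16g^2\rceil+1$.

If $y_m=1$ and $u_m<1/8$, stability gives $\delta\e^{\mu/16}\le\tau\delta(1+2M\alpha^g)$, which is false for large $\mu$. The case $y_m=0$ and $u_m\ge1/4$ is excluded in the same way. Hence $\hat u_m=y_m$ at every non-exceptional index. At least $M/15>B$ indices have $u_m\ge1/4$, so there is a first non-exceptional index with $\hat u_m=1$. Therefore $\sum_m\omega_m=1$, and $\omega$ is supported on this index and the exceptional ones.
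\end{proof}

We come to the main tool. For a smooth $V:\mathbb R^r\to\mathbb R$, define its \emph{ideal forces} by
$$V_{x_j}=\max(0,\partial V/\partial x_j),\qquad V_{\bar x_j}=\max(0,-\partial V/\partial x_j).$$
At least one of the two is always zero, so there is no friction.

\begin{lemma}\label{lem:cell}
Let $C=2\tau^2$. For every smooth $V:\mathbb R^r\to\mathbb R$ and every $\theta>0$ there are a constant $b\ge1$ and an energy $F$, in real \emph{inputs} $x_1,\dots,x_r$ and some \emph{inner} variables, with the following property. Whenever the inner variables are stable in $F$, we have $|F-b-V(x)|\le\theta$, and for every input literal $\ell$,
$$V_\ell(x)/C-\theta\le\partial_\ell F\le C\,V_\ell(x)+\theta .$$
\end{lemma}

We call $F$ a \emph{cell} for $V$ with error $\theta$. The idea is to track each input by the average of many inner variables, and to write $V$ approximately as a maximum of concave functions of these. Concavity causes friction, but we can keep the friction away from any small set of variables. Lemma~\ref{lem:selector} chooses this set so that it contains variables which are free to move.

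\begin{proof}
By an affine change of $V$ and a scaling of $F$, we may assume $1/4\le V\le3/4$ on $[-1,2]^r$. Adding a constant to $F$ will ensure $b\ge1$. Fix a small $0<\eta\le1/20$. We choose further parameters $M,\theta_1,\theta_2,\theta_3,R$, in this order, where $M>15B$ is a power of two.

\medskip\noindent\emph{Construction.}
Take real inner variables $z$ and $p_{jm}$, for $j\in[r]$ and $m\in[M]$, and put $s_j=\frac3M\sum_mp_{jm}-1$. The \emph{family} of an input literal $\ell$ consists of the literals $u^\ell_m=p_{jm}$ if $\ell=x_j$, and $u^\ell_m=\bar p_{jm}$ if $\ell=\bar x_j$. Apply Lemma~\ref{lem:selector} to each of the $2r$ families, with new inner variables $y^\ell,w^\ell$ and functions $\omega^\ell_m$. Let $G$ be the sum of the $2r$ energies. Choose $\theta_1>0$ so that $\theta_1G\le\eta$ and $M\theta_1\partial_uG\le\eta$ for all assignments and all literals $u$.

Let $\xi$ be the vector of all the variables $p$ and $w$. A \emph{window} is a set $P$ of at most $2rB$ of the variables $p_{jm}$. Let $\Omega_P(\xi)\in[0,2r]$ be the sum of those $\omega^\ell_m$ for which the variable of $u^\ell_m$ is outside $P$, and let
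$$U_P(\xi)=V(s)-\theta_2\,\Omega_P(\xi).$$
For two points $\xi,\xi^*$ of the unit cube, with $\Delta=\xi-\xi^*$, the Cauchy--Schwarz inequality gives
$$\|s-s^*\|^2\le\frac{36rB}{M^2}\sum_{p_{jm}\in P}\Delta_{jm}^2+\frac{18}M\sum_{p_{jm}\notin P}\Delta_{jm}^2 .$$
By Taylor's formula there are $K$, independent of $M$ and $\theta_2$, and $K_M\ge1$, independent of $\theta_2$, such that the partial derivatives of every $\Omega_P$ are bounded by $K_M$ and
$$U_P(\xi^*)+\nabla U_P(\xi^*)\cdot\Delta-\sum_i\kappa_i\Delta_i^2\le U_P(\xi)-\theta_2\|\Delta\|^2 .$$
Here $\kappa_i=\theta_2K_M+K/M^2$ for the variables in $P$, $\kappa_i=\theta_2K_M+K$ for the other variables $p$, and $\kappa_i=\theta_2K_M$ for the variables $w$. For $t,t^*\in[0,1]$ we have
$$\Gamma(t,t^*):=\ln\frac{1+\delta t}{1+\delta t^*}-\frac{\delta(t-t^*)}{1+\delta t^*}\le-\frac{\delta^2}{2\alpha^2}(t-t^*)^2 .$$
Choose rational $\nu_i$ between $2\alpha^2\kappa_i/\delta^2$ and twice this number. For $k=(P,\xi^*)$ put
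$$L_k(\xi)=U_P(\xi^*)+\nabla U_P(\xi^*)\cdot(\xi-\xi^*)+\sum_i\nu_i\Gamma(\xi_i,\xi_i^*).$$
Then $L_k(\xi^*)=U_P(\xi^*)$, and
\begin{equation}\label{eq:below}
L_k(\xi)\le V(s)-\theta_2\,\Omega_P(\xi)-\theta_2\|\xi-\xi^*\|^2 .
\end{equation}

If all the $R\nu_i$ are integers, then $\e^{RL_k}$ is a monomial, obtained by rewriting each linear term separately. Call $\partial_u\e^{RL_k}/(R\e^{RL_k})$ the \emph{slope} of $k$ at the literal $u$. For a literal of $\xi_i$, the slope is the ideal force of $U_P$ at $\xi^*$ plus a number in $[0,\delta\nu_i]$. So the slopes are bounded independently of $R$. Moreover, if $M$ is large enough and then $\theta_2\le\eta/(2r)$ is small enough:
\begin{enumerate}
\item[(i)] the slope at every literal of a variable $w$ is at most $\theta_1/\tau$;
\item[(ii)] if the variable of $u^\ell_m$ is in $P$, then $M/3$ times the slope at $u^\ell_m$ is within $\eta$ of $V_\ell(s^*)$.
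\end{enumerate}
Choose $0<\theta_3\le\eta$ so that $2\theta_3<\theta_2/B$, and so that $\theta_2\|\xi-\xi^*\|^2\le2\theta_3$ implies $|V_\ell(s)-V_\ell(s^*)|\le\eta$ for all $\ell$. By uniform continuity there is a finite grid such that, for all $\xi$ and $P$, some grid point $\xi^*$ satisfies $L_{(P,\xi^*)}(\xi)\ge U_P(\xi)-\theta_3$. With $k$ ranging over the pairs of a window and a grid point, define
$$F=\frac{1+\delta z}\delta+\frac1R\sum_k\e^{R(L_k-z)}+\frac\eta R\sum_j\Big(\e^{R(x_j-s_j)}+\e^{R(s_j-x_j)}\Big)+\theta_1G,$$
where $R$ is a large integer for which all the $R\nu_i$ are integers.

\medskip\noindent\emph{The value.}
Suppose that the inner variables are stable. In the rest of the proof, $O(\cdot)$ refers to $R\to\infty$ and is uniform in the assignment. Put $\pi_k=\e^{R(L_k-z)}$, $\pi=\sum_k\pi_k$ and $\lambda_\ell=\partial_\ell F$ for input literals. Thus $\lambda_{x_j}=\eta\e^{R(x_j-s_j)}$ and $\lambda_\ell\lambda_{\bar\ell}=\eta^2$. For $u=u^\ell_m$ we have
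\begin{equation}\label{eq:force}
\frac M3\,\partial_uF=\lambda_{\bar\ell}+\frac M3\sum_k\pi_k\cdot(\mbox{slope of $k$ at $u$})+\frac M3\,\theta_1\partial_uG .
\end{equation}

The maximum of the $L_k$ lies in $[V(s)-2\eta,V(s)]\subseteq[0.15,0.75]$. Since $\partial_zF=1$ and $\partial_{\bar z}F=\pi$, neither $z=0$ nor $z=1$ is stable for large $R$. So $1/\tau\le\pi\le\tau$, and $z=\max_kL_k+O(1/R)$.

If $x_j>s_j$, then some literal $\bar p_{jm}$ is positive. By~(\ref{eq:force}), the force against it is at least $3\lambda_{x_j}/M$, while the force against $p_{jm}$ is $O(1)$. Hence $\lambda_{x_j}=O(1)$. The case $x_j<s_j$ is symmetric. It follows that $|x_j-s_j|=O(1/R)$ and
$$|F-1/\delta-V(x)|\le3\eta+O(1/R).$$

\medskip\noindent\emph{The forces.}
For large $R$ every family now has average at least $0.3$. By (i) and $\pi\le\tau$, Lemma~\ref{lem:selector}(b) applies to each family in the energy $F/\theta_1$. The variables selected by the nonzero $\omega^\ell_m$ form a window with $\Omega_P=0$. Therefore $\max_kL_k\ge V(s)-\theta_3$.

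Call $k$ \emph{active} if $L_k\ge V(s)-2\theta_3$. An inactive $k$ has $\pi_k\le\tau\e^{-R\theta_3}$. So for large $R$ the inactive $k$ contribute at most $\eta$ to~(\ref{eq:force}), and the sum $\pi'$ of the active $\pi_k$ lies in $[1/(2\tau),\tau]$.

Fix an input literal $\ell$, and choose $m$ with $\omega^\ell_m\ge1/B$. Then $u=u^\ell_m$ is positive. By~(\ref{eq:below}) and the choice of $\theta_3$, every active $k=(P,\xi^*)$ has the variable of $u$ in its window, and the ideal forces of $V$ at $s^*$ are within $\eta$ of those at $s$. By (ii), for large $R$, its slopes at $u$ and $\bar u$, multiplied by $M/3$, are within $3\eta$ of $V_\ell(x)$ and $V_{\bar\ell}(x)$. The inequality $\partial_uF\le\tau\partial_{\bar u}F$ and~(\ref{eq:force}) now give
\begin{equation}\label{eq:balance}
\lambda_{\bar\ell}+\pi'V_\ell(x)\le\tau\big(\lambda_\ell+\pi'V_{\bar\ell}(x)\big)+8\tau^2\eta .
\end{equation}

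If $V_\ell(x)>0$ then $V_{\bar\ell}(x)=0$, and~(\ref{eq:balance}) yields $\lambda_\ell\ge V_\ell(x)/(2\tau^2)-8\tau\eta$. If $\lambda_\ell>\eta$ then $\lambda_{\bar\ell}<\eta$, and~(\ref{eq:balance}) for $\bar\ell$ yields $\lambda_\ell\le\tau^2V_\ell(x)+9\tau^2\eta$. Both bounds are trivial in the remaining cases. Taking $\eta$ small enough proves the lemma.
\end{proof}

We can now recover jumps. The following energy pushes its inputs upwards. With few exceptions, each push is either tiny or large.

\begin{lemma}\label{lem:switch}
There is a basic constant $C_1$ such that for every $0<\sigma<1$ there is an integer $D_1\ge1$ with the following property. For every $D$ there is an energy $S$, in real inputs $a_1,\dots,a_D$ and some inner variables, such that whenever the inner variables are stable, all but at most $D_1$ indices $j$ satisfy $\partial_{a_j}S\le\sigma^2$ and are of one of two kinds:
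$$\mbox{\emph{weak:}}\quad a_j\le0.2,\quad\sigma/C_1\le\partial_{\bar a_j}S\le C_1\sigma;\qquad\qquad\mbox{\emph{strong:}}\quad a_j\ge0.1,\quad\partial_{\bar a_j}S\ge1/C_1 .$$
\end{lemma}

\begin{proof}
Let $q(a)=1/(1+\alpha^{-k(a-0.15)})$, where $k>0$ is a basic constant fixed below, and put $q_j=q(a_j)$. Let $\mu_a$ be the product distribution on $\{0,1\}^D$ with means $q_j$. Let $\mu_{\min}>0$ be the least value of $\mu_a(v)$ over $a\in[0,1]^D$ and $v\in\{0,1\}^D$.

Take Boolean inner variables $y_1,\dots,y_D$. For each $v\in\{0,1\}^D$ take a real inner variable $z_v$, and put $\zeta_v=J(2z_v-1)$ for a large $J\ge1$. Let $\mathrm{dist}$ be the Hamming distance, and define
$$Q_v=\alpha^{\mathrm{dist}(y,v)-\zeta_v},\qquad V(a,z)=\sum_v\mu_a(v)\zeta_v+\sum_jf(a_j),$$
where $f'(a)=q'(a)\big(k(a-0.15)-1\big)-\sigma$. Each $Q_v$ is a monomial. Let $F$ be a cell for $V$ with error $\theta=\min\{\sigma^2,\ \sigma/(4C),\ \mu_{\min}/(4\tau C)\}$, and set $S=F+\sum_vQ_v$.

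Suppose that the inner variables, including those of $F$, are stable. Then
$$J\mu_a(v)/C\le\partial_{z_v}S\le3CJ\mu_a(v),\qquad0\le\partial_{\bar z_v}S-2JQ_v\ln\alpha\le\theta .$$
So there is a basic constant $C'\ge1$, independent of $k$, such that $z_v<1$ implies $Q_v\le C'\mu_a(v)$, and $z_v>0$ implies $Q_v\ge\mu_a(v)/C'$. Now $Q_v\ge\alpha^J$ if $z_v=0$, and $Q_v\le\alpha^{D-J}$ if $z_v=1$. For large $J$ both cases are impossible, so both inequalities hold. In other words,
$$\zeta_v=\mathrm{dist}(y,v)-\log_\alpha\mu_a(v)+\mathrm{err}(v),\qquad|\mathrm{err}(v)|\le\log_\alpha C' .$$

The literal $y_j$ occurs in the $Q_v$ with $v_j=0$, and $\bar y_j$ in those with $v_j=1$. By stability, $y_j=1$ implies $1-q_j\le\alpha\tau C'^2q_j$, and $y_j=0$ implies $q_j\le\alpha\tau C'^2(1-q_j)$. Fix $k$ with $\alpha^{k/20}>\alpha\tau C'^2$. Then $y_j=1$ implies $a_j\ge0.1$, and $y_j=0$ implies $a_j\le0.2$.

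Let $e_j=\E[\mathrm{err}\mid v_j=1]-\E[\mathrm{err}\mid v_j=0]$, with expectations under $\mu_a$. Since $\log_\alpha\frac{q_j}{1-q_j}=k(a_j-0.15)$,
$$\frac{\partial V}{\partial a_j}=q'(a_j)\big(\E[\zeta\mid v_j=1]-\E[\zeta\mid v_j=0]\big)+f'(a_j)=-\sigma-2y_jq'(a_j)+q'(a_j)e_j .$$
The functions $(v_j-q_j)/\sqrt{q_j(1-q_j)}$ are orthonormal under $\mu_a$. Bessel's inequality therefore gives $\sum_jq_j(1-q_j)e_j^2\le(\log_\alpha C')^2$. As $q'=kq(1-q)\ln\alpha$, we get
$$\sum_j\big(q'(a_j)e_j\big)^2\le(k\ln C')^2 .$$
So $|q'(a_j)e_j|\le\sigma/2$ for all but at most $D_1=\lceil(2k\ln C'/\sigma)^2\rceil+1$ indices.

At the remaining indices $V_{a_j}=0$. Moreover $V_{\bar a_j}\in[\sigma/2,3\sigma/2]$ if $y_j=0$, and $V_{\bar a_j}\ge\sigma/2+2\min_{[0,1]}q'$ if $y_j=1$. This minimum is a positive basic constant. By Lemma~\ref{lem:cell}, the index is weak in the first case and strong in the second.
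\end{proof}

\section{Games without symmetry}\label{sec:hard}

\begin{theorem}\label{thm:positive}
For all rational constants $\alpha>1$ and $\rho\ge1$, finding a $\rho$-equilibrium of a positive congestion game with $\alpha$-bounded jump is $\PLS$-complete. This holds even if every player has two strategies and every delay function has the form $d_e(t)=w_e\alpha^t$ with $w_e>0$.
\end{theorem}

\begin{proof}
A Boolean energy $\Phi$ defines such a game. The players are the variables and the edges are the monomials. An edge with coefficient $w$ has delay $w\alpha^t$. A player who makes the literal $\ell$ true uses the edges containing $\ell$, and pays $(\alpha/\delta)\partial_\ell\Phi$. The forces against his literals do not depend on his own choice. So the $\rho$-equilibria are exactly the $\rho$-stable assignments, and it suffices to reduce FLIP to finding one of these.

Take an instance of FLIP of size $n$, with $m\le n$ output bits. We may assume that $n$ exceeds any fixed constant. All gates below have fan-in at most two.

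\medskip\noindent\emph{The network.}
We first describe a directed graph, together with $m$ global bits $c_1,\dots,c_m$. We identify $c$ with the integer whose binary expansion is $c_1\cdots c_m$, and write $c^{(j)}$ for the $m$-bit integer $c_1\cdots c_{j-1}10\cdots0$. Each node $u$ has a weight $W_u$, a \emph{register} of bits, and a formula in its register and in $c$, which is a conjunction of clauses of at most three distinct literals. Each arc has a \emph{map} from the register of its tail to that of its head, in which every bit is a function of at most two bits of the tail or of $c$. A node \emph{reads} $c_j$ if $c_j$ occurs in its formula or in the map of an incoming arc.

\begin{itemize}
\item The node $T_0$ has weight $2^n$, register $v$, the empty formula and no incoming arc.

\item For $j\in[m]$, let $A_j$ be a circuit in $v,c_1,\dots,c_{j-1}$ which tests $\val(v)\ge c^{(j)}$. \emph{Chain} $j$ is a directed path with identity maps. The register of each of its nodes consists of $v$ and the gates of $A_j$, and the formula says that all gates are correct and the output is $1$. The first nodes $U_{j,0},\dots,U_{j,m}$ have weight $1$. Afterwards the weight doubles at each step, up to the last node $T_j$, of weight $2^{(m-j+1)n}$.

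\item For $0\le i\le m$ and $j\in[m]$, \emph{bridge} $(i,j)$ is a path from $T_i$ to $U_{j,i}$ through new nodes of weight $1$. It has one new node for each gate of a circuit which computes $v'=\nxt(v)$ and then runs $A_j$ on $v'$. Each new node copies the preceding register and appends the value of the next gate. Its formula is the conjunction of the formula of $T_i$, the correctness of the appended gates, and unit clauses saying that the last $1$ of $c$ is at position $i$ (or $c=0$, if $i=0$) and the last $0$ at position $j$. The final arc keeps only $v'$ and the gates of $A_j$.
\end{itemize}

Every node has in-degree at most two, and the weights satisfy:
\begin{enumerate}
\item[(W1)] the out-neighbors of $u$ have total weight at most $2W_u$;
\item[(W2)] if $u$ reads $c_j$, then $W_u\le2^{-n}W_{T_j}$.
\end{enumerate}
Let $N\ge n$ be a polynomial in $n$ which bounds the total number of clauses plus twice the total number of register bits. Our aim is that $c_j=1$ exactly when $T_j$ is ``on'', that a node which is on holds strings satisfying its formula, and that such strings travel along the arcs, even towards heavier nodes.

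\medskip\noindent\emph{The system.}
We choose small constants $\beta$, then $\sigma$, then $\theta$, each small enough in terms of what precedes it. Let $D_1$ be given by Lemma~\ref{lem:switch} for $\sigma$, let $L=300D_1$, and let $S$ be the energy of that lemma for $D=L^2$.

Each node $u$ has $D$ \emph{slots}, indexed by $\mathbb Z_L^2$. A slot has real variables $a$ (its \emph{flag}) and $h$, and a real variable $x_i$ for each register bit. Let $\tilde c_j$ be the average flag of $T_j$. In the formulas and maps, register bits are represented by the $x_i$, and $c_j$ by $\tilde c_j$. The \emph{sources} of the slot $s$ of $u$ are, in this order, the slots $s-(1,0)$ and $s-(0,1)$ of $u$, with the identity map, and the slot $s$ of each in-neighbor, with the map of the arc.

Fix smooth non-decreasing functions $\chi$ and $\psi$ on $\mathbb R$. We require $\chi=0$ up to $0.4$ and $\chi=1$ from $0.6$ on, and $\psi=0$ up to $0.6$, $\psi'>0$ on $(0.6,0.7)$ and $\psi=2$ from $0.7$ on. If the sources of a slot have flags $a_1,a_2,\dots$, its \emph{target} $t$ is given by
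$$t_i=\sum_k\chi(a_k)\prod_{k'<k}\big(1-\chi(a_{k'})\big)\,f_{k,i}\ \in[0,1].$$
Here $f_{k,i}$ is the multilinear extension of bit $i$ of the map of source $k$, with $\chi$ applied to each argument. For every clause $K$ of the formula of $u$, and for the extra clauses $x_i\vee\bar x_i$, the slot has a \emph{clause function}. For every register bit it has a \emph{copy function}. These are, respectively,
$$g=a-0.05-\sum_{\ell\in K}\psi(\ell)\qquad\mbox{and}\qquad g=h-\frac2{1+50(x_i-t_i)^2}.$$
Since $D$ is a constant, these functions come from a fixed finite list, up to renaming of variables. For each take a cell $F$ with error $\theta\le0.005$, and let $b$ be its constant. The \emph{wall} of $g$ is the product $W_u\prod_{k=1}^\Lambda(F_k/b)$, where the $F_k$ are copies of $F$ with the same inputs and with new inner variables.

The system consists of all the walls, one product $W_uS$ on the flags of each node, with new inner variables, and one product $W_u\cdot\frac\beta\delta(1+\delta\bar h)$ for each slot. Choose $\gamma\le1/3$ so that $\e^\gamma(1-0.005/b)<1<\e^{-\gamma}(1+0.005/b)$ for all the cells. We take for $\Lambda$ a large constant times $\lceil\log N\rceil$. The width is then logarithmic in $N$, and the set of factors depends only on $\alpha$ and $\rho$. So Lemma~\ref{lem:boolean} produces $\Phi$ in polynomial time.

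\medskip\noindent\emph{Pressures.}
Fix a $\rho$-stable assignment of $\Phi$, and consider the stable assignment and the weighted sum given by Lemma~\ref{lem:boolean}. A product with one factor has multiplier $W_u$. An inner variable occurs in only one factor, so it is stable in that factor, and Lemmas~\ref{lem:cell} and~\ref{lem:switch} apply. Thus every slot is weak or strong, apart from at most $D_1$ \emph{faulty} slots in each node.

The \emph{pressure} $P$ of a wall is the sum of the multipliers of its factors, divided by $b$. The wall contributes to the force against an input literal $\ell$ an amount between
\begin{equation}\label{eq:wall}
P\,(g_\ell/C-\theta)\qquad\mbox{and}\qquad P\,(Cg_\ell+\theta).
\end{equation}
Call the wall \emph{slack} if $g\le-0.01$, \emph{tight} if $|g|<0.01$, and \emph{broken} if $g\ge0.01$. Each factor is within $\theta/b$ of $1+g/b$. By the choice of $\gamma$ and $\Lambda$, a slack wall has $P\le W_u/N^2$ and a broken wall has $P\ge NW_u$. In all cases $P/W_u$ is bounded by a polynomial in $N$.

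Consider a slot of a node of weight $W$. Let $P^h$ and $P^a$ be the total pressures of its copy walls and of its clause walls. Its slack walls have total pressure at most $W/N$. From now on $O(\cdot)$ and $\Omega(\cdot)$ hide only basic constants.

If $h=0$, all copy walls are slack. If $h>0$, stability gives $P^h(1/C-\theta)\le\tau(\beta W+\theta P^h)$. In both cases
\begin{equation}\label{eq:ph}
P^h=O(\beta W).
\end{equation}

The \emph{foreign force} on the slot is the total contribution of the walls of other slots to the forces against its literals. If the node is $T_j$, then by (W2) the walls of the nodes which read $c_j$ contribute at most $2^{-n}W$ times a polynomial in $N$. This is at most $\theta W$. All other contributions come from the copy walls of slots which have our slot as a source. By (W1) and~(\ref{eq:ph}), their total pressure is $O(\beta W)$. Each has at most three inputs in our slot. Its partial derivatives in these inputs are $O(1)$, and they vanish when $a\le0.2$, because $\chi$ is zero near $a$. Therefore
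\begin{equation}\label{eq:foreign}
\mbox{the foreign force is $O(\beta W)$, and it is $O(\theta W)$ if $a\le0.2$.}
\end{equation}

If $a=0$, all clause walls are slack. If $a>0$, we use the stability of $a$ as we did for $h$. In both cases
\begin{equation}\label{eq:pa}
P^a=O\big(W\partial_{\bar a}S+\mbox{foreign force}+W/N\big).
\end{equation}
As $S$ is fixed and $N$ is large, no wall is broken.

Say that $c_j$ is \emph{settled} if $\tilde c_j\le1/4$ or $\tilde c_j\ge3/4$, and then define $c_j$ by rounding. In that case $\chi(\tilde c_j)=c_j$, and $\psi$ equals $2$ on the true literal of $\tilde c_j$ and $0$ on the false one. The next three lemmas concern a node $u$ which reads only settled bits.

\begin{lemma}\label{lem:strong}
A strong slot of $u$ has $a=1$, and the string $(\chi(x_i))_i$ is Boolean and satisfies the formula of $u$.
\end{lemma}

\begin{proof}
Suppose $a<1$. Stability and~(\ref{eq:foreign}) give $W/C_1\le\tau\big(\sigma^2W+(C+\theta)P^a+O(\beta W)\big)$. So $P^a=\Omega(W)$, and the tight clause walls have total pressure at least $P^a/2$.

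Since $0.1\le a<1$, a tight clause wall has $0.04\le\sum_{\ell\in K}\psi(\ell)\le0.96$. No settled bit can contribute to this sum. Hence $K$ contains a register literal $\ell$ with $0.01\le\psi(\ell)\le1$. It satisfies $0.6<\ell<0.7$ and $g_{\bar\ell}=\psi'(\ell)=\Omega(1)$.

Add up the stability inequalities $\partial_{\bar\ell}\le\tau\partial_\ell$ over all the register literals $\ell$ of the slot with $0.6<\ell<0.7$. For such a literal, every clause function has $g_\ell=0$, because $\psi$ is constant near $\bar\ell$. By~(\ref{eq:wall}), (\ref{eq:ph}) and~(\ref{eq:foreign}) we get
$$\Omega(P^a)\le O(\theta P^a)+O(\beta W).$$
This is false for small $\beta$ and $\theta$, so $a=1$.

As no wall is broken, every clause now contains a literal of value above $0.6$. The extra clauses show that $\chi(x_i)\in\{0,1\}$, and the others that the formula is satisfied.
\end{proof}

We say that a strong slot, and its node, \emph{hold} this string.

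\begin{lemma}\label{lem:weak}
If the target of a slot of $u$ is a Boolean string satisfying the formula of $u$, then the slot is not weak.
\end{lemma}

\begin{proof}
Suppose that it is weak. Then the foreign force is $O(\theta W)$, and $P^a=O(\sigma W)$ by~(\ref{eq:pa}).

Assume $h<1$. Stability gives $\beta W\le\tau(C+\theta)P^h$. So $P^h=\Omega(\beta W)$, and the tight copy walls have total pressure at least $P^h/2$. If the copy wall of $x_i$ is tight, then $|x_i-t_i|\ge0.1$. The literal $\ell$ of $x_i$ which is false in the target has value $|x_i-t_i|$, and in this wall
$$g_\ell=\frac{200\ell}{(1+50\ell^2)^2}\ge0.07,\qquad g_{\bar\ell}=0 .$$
The variable $x_i$ occurs in no other copy wall of the slot. Adding up $\partial_\ell\le\tau\partial_{\bar\ell}$ over these literals gives $\Omega(P^h)\le O(\theta P^h)+O(\sigma W)$. This is false when $\sigma$ is small in terms of $\beta$.

So $h=1$. As no wall is broken, $|x_i-t_i|<0.15$ for all $i$. Hence every clause has a literal with $\psi=2$, and all clause walls are slack. Since $a\le0.2$, stability gives
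$$\sigma W/C_1\le\tau\big(\sigma^2W+O(W/N)+O(\theta W)\big),$$
which is again false.
\end{proof}

\begin{lemma}\label{lem:onoff}
The number of strong slots of $u$ is at most $0.01D$ or at least $0.99D$.
\end{lemma}

\begin{proof}
Call a slot of $u$ a \emph{boundary} slot if it is not strong but one of its first two sources is. Suppose that a boundary slot and these two sources are all non-faulty. A weak source has $\chi(a_k)=0$ and a strong one has $\chi(a_k)=1$. So the target is the string held by the first strong source. By Lemmas~\ref{lem:strong} and~\ref{lem:weak} the slot is strong, a contradiction. Hence there are at most $3D_1$ boundary slots.

A row or column of $\mathbb Z_L^2$ is \emph{mixed} if it has both a strong slot and a slot which is not strong. It then contains a boundary slot. So at most $3D_1$ rows and at most $3D_1$ columns are mixed. Some column is not mixed, and it meets every row. Therefore the slots of the unmixed rows are either all strong or all not strong. The mixed rows have at most $3D_1L=0.01D$ slots.
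\end{proof}

We call $u$ \emph{off} in the first case and \emph{on} in the second. If $T_j$ is on, then $\tilde c_j\ge0.99$. If it is off, then $\tilde c_j\le0.2+0.01+D_1/D\le1/4$. Since $T_j$ reads only $c_1,\dots,c_{j-1}$, induction on $j$ shows that all the bits are settled, and that $c_j=1$ exactly when $T_j$ is on. So the three lemmas apply to every node.

\begin{lemma}\label{lem:travel}
The node $T_0$ is on. Moreover, suppose that every arc into a node $u$ maps all the strings held by its tail to strings satisfying the formula of $u$. If some in-neighbor of $u$ is on, then $u$ is on.
\end{lemma}

\begin{proof}
In each node, all but at most $5D_1$ slots are non-faulty and have no faulty source. The target of such a slot is the image of the string held by its first strong source, or zero if there is none. For $T_0$ every Boolean target satisfies the formula. For $u$ the target satisfies the formula as soon as some source is strong, which is the case for at least $0.99D$ slots. By Lemma~\ref{lem:weak}, in both cases at least $0.99D-5D_1>0.01D$ slots are strong.
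\end{proof}

\noindent\emph{Recovering a local optimum.}
We claim that some held string contains a local optimum $v$. Let $i$ be the position of the last $1$ of $c$, or $0$ if $c=0$. Then $T_i$ is on, and its formula implies $\val(v)\ge c$. If all the bits of $c$ are $1$, then $T_i$ holds a global optimum.

Otherwise let $j$ be the position of the last $0$, so that $c^{(j)}=c+1$. The unit clauses of bridge $(i,j)$ are true. By Lemma~\ref{lem:travel}, all its new nodes are on. Suppose that no $v$ held by the last of them is a local optimum. Then each such $v$ has $\val(\nxt(v))\ge c+1$, so the final arc maps the held strings to strings satisfying the formula of chain $j$. The other bridges into chain $j$ hold no string, since their unit clauses are not all true. By Lemma~\ref{lem:travel}, the node $U_{j,i}$ and all later nodes of the chain are on. In particular $T_j$ is on, which contradicts $c_j=0$.

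So we find a local optimum in polynomial time by rounding the register of every slot and testing its part $v$. This completes the reduction.
\end{proof}

\begin{theorem}\label{thm:negative}
For all rational constants $\alpha>1$ and $\rho\ge1$, finding a $\rho$-equilibrium of a negative congestion game with $\alpha$-bounded jump is $\PLS$-complete. This holds even if every player has two strategies and every delay function has the form $d_e(t)=-w_e\alpha^{-t}$ with $w_e>0$.
\end{theorem}

\begin{proof}
We use the same Boolean energy $\Phi$, and change only its translation into a game. A player who makes $\ell$ true now uses the monomials containing $\bar\ell$. A monomial with coefficient $w$ and $k$ literals has delay $-w\alpha^{k-t}$. This function is negative and non-decreasing, and it has $\alpha$-bounded jump.

When $t$ players use the edge, exactly $k-t$ of its literals are true. So a player who makes $\ell$ true has cost $-\partial_{\bar\ell}\Phi/\delta$, and after deviating he has cost $-\partial_\ell\Phi/\delta$. His equilibrium condition is therefore $\partial_\ell\Phi\le\rho\,\partial_{\bar\ell}\Phi$. The $\rho$-equilibria are again the $\rho$-stable assignments of $\Phi$, and the proof of Theorem~\ref{thm:positive} applies.
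\end{proof}

The games of Theorem~\ref{thm:negative} are probabilistic coverage games. Each agent chooses a set of valuable tasks, completes each of them independently with probability $p=1-1/\alpha$, and is paid his marginal contribution to the expected value of the completed tasks. For every fixed rational $0<p<1$, finding an approximate equilibrium of these games is thus $\PLS$-hard for every constant factor.

\end{document}
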